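# The resolution limit of planar anomalous diffusion under unknown localization errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-particle tracking records short trajectories with localization errors whose law changes from particle to particle. We determine how much of the joint distribution of the anomalous exponent $\alpha$ and the diffusion coefficient $D$ survives these errors, for planar isotropic fractional Brownian motion with parameters in a compact rectangle. If the errors are isotropic and have finite moments, five frames determine the distribution through an explicit formula, and four do not. Without isotropy no finite number of frames suffices, however small the errors are. Our main result is that the remaining ambiguity is factorially small: with $N$ frames it is $\exp[-\Theta(N\ln N)]$ in Wasserstein distance. Here the errors of one particle are independent and identically distributed sums of an isotropic, a Gaussian and a bounded term. The last two terms have bounded size, and all three laws are unknown and may depend on $(\alpha,D)$. If $\alpha$ is known, we allow any error law and show that the moments of $D$ are determined up to order $N!/2-1$, but not at the next order. We also give bounds for finitely many trajectories with sub-Gaussian errors, and a six-frame criterion for random parameters.

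---

Tracers in cells and other heterogeneous media often diffuse anomalously [1]. Each coordinate then has mean-squared displacement
$$
\mathrm{MSD}(t)=2Dt^\alpha . \tag{1}
$$
Both parameters can differ between particles, and their joint distribution $p(\alpha,D)$ describes the heterogeneity of the system. The usual framework is superstatistics [2], with fractional Brownian motion (fBm) as the underlying process [3].

Estimates from short trajectories scatter even when the true parameters are constant. Lanoiselée, Pagnini and Wyłomańska [4] approximated the law of this scatter for the time-averaged mean-squared displacement. They proposed to invert it and so obtain a super-resolved $p(\alpha,D)$. Their analysis assumes exact positions. They left for future work both the treatment of experimental errors and a test of constant against random parameters.

Localization errors can imitate the features that one wants to measure. They produce apparent subdiffusion [5], their size depends on the mobility of the particle [6], and their variation between particles distorts the distribution of single-trajectory statistics [7]. Existing corrections address a single diffusion coefficient [8,9], the exponent of one long trajectory [10], or the mean and width of a population of exponents [11]. To our knowledge, it was not known to what extent short trajectories determine the whole of $p(\alpha,D)$ when every particle has its own unknown error law.

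We answer this question below. We first solve the inverse problem exactly for isotropic errors. We then show that anisotropy creates a resolution limit that no number of trajectories removes, and we find its order. Instructions for data analysis are in the End Matter, and the proofs are in the Supplementary Materials (SM).

Identify the image plane with $\mathbb C$ and take the frame interval as the unit of time. Each particle draws $\theta=(\alpha,D)$ from an arbitrary probability measure $p$ on a nondegenerate rectangle
$$
\mathcal K=[\alpha_-,\alpha_+]\times[D_-,D_+]\subset(0,2)\times(0,\infty).
$$
Given $\theta$, the real and imaginary parts of its position $X(t)$ are independent fBms obeying Eq. (1). The recorded positions are
$$
Z_j=X(j)+\varepsilon_j,\qquad j=0,\dots,N-1 . \tag{2}
$$
The data are the displacements $Z_j-Z_k$ of $M\ge2$ independent particles. A *model* consists of $p$ and the mechanism that generates the errors. Except in Theorem 3, we assume that all absolute moments of the errors are finite.

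We compare populations by the Wasserstein distance $d_W$, the largest difference between their averages of a 1-Lipschitz function. Errors are *sub-Gaussian* if $\langle e^{|\varepsilon_j|^2/\tau^2}\rangle\le2$ for a fixed $\tau$. For a given class of models with sub-Gaussian errors, the best achievable accuracy is
$$
\mathcal R_{M,N}=\inf_{\hat p}\ \sup_{\text{models}}\ \langle d_W(\hat p,p)\rangle ,
$$
where the infimum runs over all estimators.

We call the errors *isotropic* if, given $\theta$ and the path $X$, their joint law is unchanged when each $\varepsilon_j$ is rotated by its own angle. Their magnitudes may depend on the particle, on the path, on the frame and on one another. Define
$$
U_1=(Z_3-Z_1)\overline{(Z_2-Z_0)},\qquad U_2=(Z_4-Z_1)\overline{(Z_2-Z_0)}, \tag{3}
$$
and the one-to-one change of parameters
$$
x_1=2D(3^\alpha-1),\qquad x_2=2D(4^\alpha-2^\alpha). \tag{4}
$$

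**Theorem 1.** *Consider models with isotropic errors.*

*(a) For all integers $j,k\ge0$,*
$$
\langle U_1^jU_2^k\rangle=(j+k)!\,\langle x_1^jx_2^k\rangle . \tag{5}
$$
*Hence the law of five frames determines $p$.*

*(b) For sub-Gaussian errors, $c/\ln M\le\mathcal R_{M,5}\le C/\ln M$, with $c,C>0$ depending on $\mathcal K$ and $\tau$. The lower bound holds even without errors.*

*(c) Four frames do not determine $p$, even for independent Gaussian errors whose variances depend on the particle and on the frame.*

Equation (5) is exact. It needs no calibration of the errors, and it includes the range $\alpha>3/2$, where the approximations of Ref. [4] deteriorate. It rests on the moment theorem for complex Gaussian variables [12] and on the vanishing of the holomorphic moments of circular noise [13]. Cross-moments are used in a similar spirit to remove amplifier noise from microwave measurements [14].

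Astigmatism, a fixed emission dipole and square pixels all break isotropy. To describe this situation, let each particle carry an error law $G$, with an arbitrary joint distribution of $(\theta,G)$. Given $(\theta,G)$, the path is fBm with parameter $\theta$, and the errors are independent of the path, independent of one another, and distributed as $G$. We call such errors *conditionally i.i.d.*

Fix $\sigma>0$. A model with conditionally i.i.d. errors is *admissible* if every $G$ is the law of a sum of three independent terms:

- a rotation-invariant term of any size;
- a centered Gaussian term with any covariance of trace at most $\sigma^2$;
- an arbitrary term of modulus at most $\sigma$.

The *resolution limit* $\rho_N$ is the supremum of $d_W(p,p')$ over pairs of admissible models that give the same law to the displacements of $N$ frames. It is the ambiguity left by infinitely many trajectories.

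**Theorem 2.** *For every $N\ge2$ and $\sigma>0$ we have $\rho_N>0$. There are constants $c,C,N_0>0$, depending on $\mathcal K$ and $\sigma$, such that*
$$
(N!)^{-C}\le\rho_N\le(N!)^{-c}\qquad(N\ge N_0). \tag{6}
$$
*For admissible models with sub-Gaussian errors, with constants that also depend on $\tau$, and for all $N\ge N_0$ and $M\ge2$,*
$$
\frac{c}{N+\ln M}+(N!)^{-C}\ \le\ \mathcal R_{M,N}\ \le\ \frac{N^C}{\ln M}+(N!)^{-c}. \tag{7}
$$

For comparison, single-trajectory estimates typically scatter on the scale $N^{-1/2}$. When each member of a population of coins is tossed $N$ times, the resolution limit for the distribution of biases is of order $1/N$ [15]. The limit in Eq. (6) is far smaller than either, although every particle has an infinite-dimensional nuisance parameter.

The origin of the factorial is clearest when the exponent is known. In that case the answer is exact and needs no assumption on $G$.

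**Theorem 3.** *Let $N\ge3$, let all particles have the same known $\alpha$, and let the errors be conditionally i.i.d. with arbitrary laws. The law of the displacements determines $\langle D^j\rangle$ for all $j<N!/2$. It does not determine $\langle D^{N!/2}\rangle$, even if the errors are bounded by an arbitrarily small $\sigma$. With unrestricted error laws, the resolution limit lies between $(D_+-D_-)/N!$ and an absolute constant times this quantity.*

The reason is that the characteristic function of the errors is symmetric in its $N$ arguments, whereas that of the motion is symmetric only under time reversal. Rearranging one vector of arguments therefore gives $N!/2$ measurements that share the same unknown error factor. Linear combinations of these measurements remove the factor, in the spirit of functional differencing [16].

When $\alpha$ is also random, the same rearrangements must resolve two variables, and one-dimensional interpolation no longer applies. We pass to complex arguments, for which each rearrangement gives an oscillating function of $(\alpha,D)$. A bounded number of frames is enough to synthesize a polynomial number of approximate plane waves. We nest a number of such constructions proportional to $N$, and each one multiplies the bandwidth by a power of $N$. The resulting approximation is accurate enough to survive analytic continuation back to the origin, where the error factor equals one.

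In conclusion, unknown isotropic errors do not obstruct the recovery of $p(\alpha,D)$, and admissible anisotropic errors obstruct it only at a factorially small scale. Some questions remain. We have not found the exact exponent in Eq. (6): our proof allows any $C>3$, but gives a very small $c$ and a large $N_0$. We do not know whether the upper bound holds for every anisotropic error law when $\alpha$ is random. The model also leaves out averaging of the path during the exposure, linking mistakes, and parameters that change along a trajectory.

## End Matter

For isotropic sub-Gaussian errors, the following procedure attains the rate in Theorem 1(b).

(1). Take five consecutive frames of each trajectory and compute $U=(U_1,U_2)$ from Eq. (3). Keep the imaginary parts, since they are needed to cancel the errors.

(2). With $J(w)=\sum_{k\ge0}w^k/(k!)^2$, compute
$$
\hat\varphi(\xi)=\frac1M\sum_{m=1}^M J\big(i\,\xi\cdot U^{(m)}\big),\qquad \xi\in\mathbb R^2 . \tag{8}
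$$
By Eq. (5), this is an unbiased estimate of $\langle e^{i\xi\cdot x}\rangle$. Averaging over all five-frame windows of a longer trajectory keeps it unbiased.

(3). Choose the probability measure $\hat p$ on $\mathcal K$ that minimizes
$$
\int_{|\xi|\le c\ln M}\Big|\hat\varphi(\xi)-\int e^{i\xi\cdot x(\theta)}\,\hat p(d\theta)\Big|\,d\xi ,
$$
where $c$ is a sufficiently small constant. This is a convex problem.

Deciding whether the parameters are random is easier than recovering their distribution. For isotropic errors, Eq. (5) gives
$$
\operatorname{var}(x_k)=\tfrac12\langle U_k^2\rangle-\langle U_k\rangle^2,\qquad k=1,2 . \tag{9}
$$
The parameters are constant exactly when both expressions vanish. Their empirical versions converge at rate $M^{-1/2}$.

Six frames give the same criterion for conditionally i.i.d. errors of any shape with finite moments. Put $Y=Z_1-2Z_2+Z_3$ and replace Eq. (3) by
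$$
\begin{aligned}
U_1&=\Big(Z_3-Z_2+\tfrac{-3+i\sqrt3}{6}\,Y\Big)\overline{(Z_4-Z_0)},\\
U_2&=\Big(Z_5-Z_2+\tfrac{-1+i\sqrt2}{3}\,Y\Big)\overline{(Z_4-Z_0)} .
\end{aligned} \tag{10}
$$
Equation (9) then holds with $x_1=2D(3^\alpha-1)$ and $x_2=2D(5^\alpha-1)$, and this pair also determines $(\alpha,D)$. See SM, Sec. I.

# Supplementary Materials

Throughout, $c$ and $C$ are positive constants that may depend on $\mathcal K,\sigma,\tau$ and may change from line to line. On $\mathbb R^2$, $|\xi|$ denotes the maximum norm.

## I. Moments of complex displacements

For $b\in\mathbb C^N$ with $\sum_jb_j=0$, write $Z[b]=\sum_jb_jZ_j$, and define $X[b]$ and $\varepsilon[b]$ in the same way. Let $e_j$ be the coordinate vectors. Fix an integer $T\ge1$ with $2T<N$, and put $a=e_{2T}-e_0$. For $b$ vanishing at frames $0$ and $2T$, define
$$
U_b=Z[b]\,\overline{Z[a]} .
$$
Since $\langle|X(t)-X(s)|^2\mid\theta\rangle=4D|t-s|^\alpha$, we have
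$$
B_b(\theta):=\langle X[b]\overline{X[a]}\mid\theta\rangle=2D\sum_jb_j\big(j^\alpha-|j-2T|^\alpha\big). \tag{S1}
$$
The product of two unconjugated displacements of $X$ has mean zero. Wick's formula therefore gives
$$
\big\langle X[b]^j\,\overline{X[a]}^{\,k}\mid\theta\big\rangle=\delta_{jk}\,k!\,B_b^k . \tag{S2}
$$

For conditionally i.i.d. errors, $\varepsilon[a]$ and $\varepsilon[b]$ are conditionally independent, because $a$ and $b$ have disjoint supports. The binomial formula and Eq. (S2) give
$$
\frac{\langle U_b^k\mid\theta,G\rangle}{(k!)^2}=\sum_{j=0}^k\frac{B_b^{k-j}}{(k-j)!}\,S_j,
\qquad
S_j=\frac{\langle\varepsilon[b]^j\mid G\rangle\,\overline{\langle\varepsilon[a]^j\mid G\rangle}}{(j!)^2}. \tag{S3}
$$
Here $S_0=1$. The numbers $S_j$ do not change when the entries of $b$ are rearranged.

We will use the following observation. For $0<v<w$, the function $(w^\alpha-v^\alpha)/\alpha$ equals $\int_{\ln v}^{\ln w}e^{\alpha s}ds$. Its logarithmic derivative in $\alpha$ is the mean of $s$ under this weight, which increases strictly with either endpoint. Hence the ratios
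$$
\frac{4^\alpha-2^\alpha}{3^\alpha-1},\qquad\frac{3^\alpha-1}{2^\alpha-1},\qquad\frac{5^\alpha-1}{3^\alpha-1} \tag{S4}
$$
have positive derivatives for $\alpha>0$. In particular, Eq. (4) is a diffeomorphism onto its image and is bi-Lipschitz on $\mathcal K$.

The statistics in Eq. (10) have the form $U_b$ with $T=2$ and $\sum b_j=\sum b_j^2=0$. Thus $S_1=S_2=0$ for every $G$. By Eq. (S1), the two values of $B_b$ are $2D(3^\alpha-1)$ and $2D(5^\alpha-1)$. Equations (S3) and (S4) now prove the six-frame criterion.

Finally, we need a smoothing inequality. If $\mu,\mu'$ are probability measures on a fixed compact subset of $\mathbb R^2$, with characteristic functions $\varphi,\varphi'$, then for every $k>0$,
$$
d_W(\mu,\mu')\le\frac Ck+C\int_{|\xi|\le k}|\varphi-\varphi'|\,d\xi . \tag{S5}
$$
To see this, subtract a constant from a 1-Lipschitz test function and extend it to a $C$-Lipschitz function with $L^1$ norm at most $C$. Convolve it with $k^2\chi(k\,\cdot)$, where $\chi$ is a Schwartz function of integral one whose Fourier transform is supported in $|\xi|\le1$. This changes the function by at most $C/k$, and Fourier inversion gives the second term.

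## II. Isotropic errors

### A. Exact inversion

The product $U_1^jU_2^k$ is a polynomial in $\bar\varepsilon_0,\varepsilon_1,\bar\varepsilon_2,\varepsilon_3,\varepsilon_4$. Averaging over separate rotations of the five errors leaves only its constant term, which is the same product without errors. Equations (S1) and (S2), with $T=1$ and $b=\xi_1(e_3-e_1)+\xi_2(e_4-e_1)$, give
$$
\langle(\xi\cdot U)^k\rangle=k!\,\langle(\xi\cdot x)^k\rangle .
$$
Comparing coefficients proves Eq. (5). The law of $x$ has compact support, so its moments determine it. This proves Theorem 1(a).

### B. Rate of convergence

We have $|J(w)|\le e^{2\sqrt{|w|}}$. For sub-Gaussian errors, $(|U_1|+|U_2|)^{1/2}$ has uniformly sub-Gaussian tails. The series defining Eq. (8) can therefore be averaged term by term, and
$$
\langle|J(i\xi\cdot U)|^2\rangle\le Ce^{C|\xi|}.
$$
The true $p$ is a competitor in step (3) of the End Matter. By the triangle inequality and Eq. (S5), the estimator with frequency cutoff $k$ has risk at most $C/k+Ck^2e^{Ck}M^{-1/2}$. Taking $k=c\ln M$ gives the upper bound in Theorem 1(b).

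For the lower bound, take any $N\ge2$, fix $\alpha$, and remove the errors. For an integer $n\ge1$ and $0<h\le(D_+-D_-)/n$, let $\psi$ be the $n$-fold convolution of the indicator of $[0,h]$, shifted so that its support starts at $D_-$. Writing $|\cdot|$ for the total variation of a measure, we have
$$
\psi^{(n)}=\sum_{j=0}^n(-1)^j\binom nj\delta_{D_-+jh},\qquad
|\psi^{(n-j)}|\le2^{n-j}h^j\quad(0\le j\le n), \tag{S6}
$$
with equality for $j=0,1$. On the line, $d_W$ is the $L^1$ distance between distribution functions. So the positive and negative parts of $2^{1-n}\psi^{(n)}$ are probability measures at distance $h$.

Let $f_D$ be the density of the $2(N-1)$ real increments. It extends holomorphically in $D$, and $\|f_z\|_1=(|z|/\operatorname{Re}z)^{N-1}\le2^N$ when $|z-D|\le D_-/2$. Cauchy's estimate gives
$$
\|\partial_D^nf_D\|_1\le2^Nn!\,(2/D_-)^n .
$$
Take $h=\min(D_-/2,\,D_+-D_-)/n$. After $n$ integrations by parts, the two mixture densities are at $L^1$ distance at most $2^{N+1-n}$. If $n=N+1+\lceil\log_2M\rceil$, the two laws of $M$ trajectories are at $L^1$ distance at most one. The two-point bound then shows that
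$$
\mathcal R_{M,N}\ge h/4\ge c/(N+\ln M) \tag{S7}
$$
for every class that contains the error-free models. This completes Theorem 1(b).

### C. Four frames

We use a differential operator that annihilates the mixture kernel, a known source of non-identifiability [17].

Take independent circular Gaussian errors with $\langle|\varepsilon_j|^2\rangle=s_j>0$. The six mean-squared distances are
$$
\Delta_{jk}=4D|j-k|^\alpha+s_j+s_k,\qquad0\le j<k\le3 .
$$
They satisfy
$$
\Delta_{02}+\Delta_{13}-\Delta_{01}-\Delta_{23}=8D(2^\alpha-1),\qquad
\Delta_{03}+\Delta_{12}-\Delta_{01}-\Delta_{23}=4D(3^\alpha-1).
$$
By Eq. (S4), the map $(\theta,s)\mapsto\Delta$ has an injective differential. It is thus a diffeomorphism from a small open set of allowed parameters onto an open subset of $\mathbb R^6$. Choose a nonzero smooth function $\chi\ge0$ with compact support in this subset.

For $u_j\in\mathbb R^2$ with $\sum u_j=0$, the conditional characteristic function of the positions is $e^{g\cdot\Delta}$, where $g_{jk}=u_j\cdot u_k/4$. For general $g\in\mathbb R^6$, form the symmetric $4\times4$ matrix with off-diagonal entries $g_{jk}$ and zero row sums, and let $H(g)$ be its upper left $3\times3$ minor. This is a homogeneous cubic. It vanishes when $g_{jk}=u_j\cdot u_k/4$, because it is then the Gram determinant of three planar vectors.

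The signed measure $\nu=H(\partial_\Delta)\chi$ satisfies
$$
\int e^{g\cdot\Delta}\,d\nu=-H(g)\int e^{g\cdot\Delta}\chi(\Delta)\,d\Delta .
$$
Its positive and negative parts therefore have equal mass. After normalization they define two models with the same law of displacements.

Now take $g_{01}=g_{23}=g_{02}=g_{13}=1$ and $g_{03}=g_{12}=-2$. Then $g\cdot\Delta$ depends only on $\theta$, and $H(g)=-4\ne0$. So the two models have different laws of $\theta$. This proves Theorem 1(c). ∎

## III. Known exponent and lower bounds on the resolution

Fix $\alpha$ and $N\ge3$, and put $n=N!/2$. For $u\in(\mathbb R^2)^N$ with $\sum u_j=0$, the characteristic function of the data is
$$
\varphi(u)=\Big\langle e^{-Dq(u)}\prod_j\hat G(u_j)\Big\rangle,
\qquad q(u)=-\sum_{j<k}|j-k|^\alpha\,u_j\cdot u_k , \tag{S8}
$$
where $\hat G$ is the characteristic function of $G$.

Evaluating $q$ on vectors supported on two frames recovers every distance $|j-k|$. Thus only the identity and time reversal preserve $q$. Permuting the frames produces exactly $n$ forms $q_1=q,q_2,\dots,q_n$, and they are distinct on the zero-sum subspace.

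### A. Moments that are determined

Choose a zero-sum $u$ at which the numbers $q_i(u)$ are distinct. The product in Eq. (S8) is symmetric. Hence, for every $t>0$, the law of the data determines the $n$ numbers
$$
\Big\langle e^{-Dt^2q_i(u)}\prod_j\hat G(tu_j)\Big\rangle .
$$
For $k<n$, take their divided difference at the nodes $t^2q_1(u),\dots,t^2q_{k+1}(u)$. As $t\to0$, the divided difference of $z\mapsto e^{-Dz}$ tends to $(-D)^k/k!$, uniformly in $D$. The product has modulus at most one and tends to one. By dominated convergence the limit is $(-1)^k\langle D^k\rangle/k!$.

By Jackson's theorem, a 1-Lipschitz function on $[D_-,D_+]$ lies within an absolute constant times $(D_+-D_-)/n$ of a polynomial of degree less than $n$. This gives the upper bound on the resolution limit in Theorem 3.

### B. Indistinguishable populations

Write
$$
\prod_{i=1}^n\big(z-q_i(u)\big)=\sum_{j=0}^n(-1)^jE_j(u)\,z^{n-j}. \tag{S9}
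$$
The polynomial $E_j$ is invariant under permutations of the frames and is homogeneous of degree $2j$. The absolute values of its coefficients sum to at most $(nN^4)^j$.

Let $G_*$ be the planar law whose coordinates are independent sums of $2n$ independent uniform variables on $[-\sigma/4n,\sigma/4n]$. It is supported in the disc of radius $\sigma$. Each of its derivatives of order $k\le2n$ is a signed measure of total variation at most $(4n/\sigma)^k$.

It follows that $E_j(u)\prod_k\hat G_*(u_k)$ is the Fourier transform of a real signed measure that is invariant under permutations of the frames. This measure is a finite linear combination of products of probability laws on the disc, and the absolute values of the coefficients sum to at most $(16N^4n^3/\sigma^2)^j$.

We turn it into a signed mixture of i.i.d. laws, as in the finite de Finetti theorem [18]. If $G_I$ denotes the average of the laws $G_i$ with $i\in I$, polarization gives
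$$
\frac1{N!}\sum_\pi G_{\pi(1)}\otimes\dots\otimes G_{\pi(N)}
=\frac1{N!}\sum_{I\ne\emptyset}(-1)^{N-|I|}|I|^N\,G_I^{\otimes N}.
$$
The absolute values of these coefficients sum to at most $(2e)^N$. We obtain finitely supported signed measures $\eta_j$ on the set of laws on the disc such that
$$
\int\prod_k\hat G(u_k)\,\eta_j(dG)=E_j(u)\prod_k\hat G_*(u_k),
\qquad|\eta_j|\le\Lambda^j,\qquad\Lambda=\frac{16(2e)^NN^4n^3}{\sigma^2}.
$$
We take $\eta_0=\delta_{G_*}$. Setting $u=0$ shows that $\eta_j$ has total mass zero for $j\ge1$.

Take $\psi$ as in Eq. (S6), with $h=\min\{1/\Lambda,\,(D_+-D_-)/n\}$. Define a signed measure on pairs $(D,G)$ by
$$
\nu=\sum_{j=0}^n(-1)^j\,\psi^{(n-j)}\otimes\eta_j .
$$
Integration by parts in $D$ and Eq. (S9) give
$$
\int e^{-Dq(u)}\prod_k\hat G(u_k)\,d\nu
=\prod_{i=1}^n\big(q(u)-q_i(u)\big)\prod_k\hat G_*(u_k)\int e^{-Dq(u)}\psi(D)\,dD=0,
$$
because $q_1=q$. The positive and negative parts of $\nu$ therefore have equal mass. After normalization they are two models, with errors bounded by $\sigma$, that give the same law of displacements.

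The $D$-marginal of $\nu$ is $\psi^{(n)}$, whose $n$th moment is $(-1)^nn!\,h^n\ne0$. So the two models have different values of $\langle D^n\rangle$. By Eq. (S6), $|\nu|\le2^{n+1}$, so the common mass is at most $2^n$. Hence
$$
d_W(p,p')\ge2^{-n}|\psi^{(n-1)}|=h/2 . \tag{S10}
$$

For large $\sigma$ we have $h/2=(D_+-D_-)/N!$. This completes Theorem 3. ∎

For fixed $\sigma$, Eq. (S10) gives $\rho_N>0$ and $\rho_N\ge(N!)^{-3-o(1)}$. Also $\rho_2\ge\rho_3>0$. If $\sigma$ is replaced by $\min(\sigma,\tau/2)$, both models have sub-Gaussian errors, and every estimator has risk at least $h/4$ under one of them. Together with Eq. (S7), this proves all the lower bounds in Theorem 2.

## IV. Approximation by oscillating functions

From now on $N$ is sufficiently large and $T=\lfloor N/4\rfloor$. Equation (S1) becomes
$$
B_b=\sum_jb_j\,\ell(j/T),\qquad\ell(t)=2DT^\alpha\big(t^\alpha-|t-2|^\alpha\big).
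$$

### A. Phases, charts and norms

A *phase* is an entire function $y$ of $(\alpha,D)\in\mathbb C^2$ that is real on $\mathbb R^2$. We write $\|y\|$ for the supremum of $|y|$ over the set $\Omega$ of complex points within distance one of $\mathcal K$.

A *chart* is a pair of phases
$$
\Phi=\big(\ell'(t_1),\ell'(t_2)\big),\qquad|t_1-1|\le\delta,\quad|t_2-3|\le\delta .
$$
The ratio $R(\alpha)=\ell'(t_2)/\ell'(t_1)$ depends on neither $D$ nor $N$. At $(t_1,t_2)=(1,3)$ it equals $(3^{\alpha-1}-1)/2$. We can therefore fix $\delta\le1/4$ so that, uniformly over charts, $R$ has a holomorphic inverse with bounded derivative on a complex neighborhood of $R([\alpha_-,\alpha_+])$ of fixed width.

For $x\in\Phi(\mathcal K)$ we have $c\le x_1\le CN^2$ and $|x_2|\le Cx_1$. The inverse of $\Phi$ is obtained by setting $\alpha=R^{-1}(x_2/x_1)$ and solving $x_1=\ell'(t_1)$ for $D$. A complex change of $x$ of size $1/N$ changes $\alpha$ by $O(1/N)$ and $D$ by $O(\ln N/N)$. Thus $\Phi^{-1}$ is holomorphic on the complex $1/N$-neighborhood of $\Phi(\mathcal K)$, maps it into $\Omega$, and is real at real points.

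Put $\beta=9/10$. For $\lambda>0$, the *weight* of a countable representation
$$
f=\sum_jc_je^{i\xi_j\cdot\Phi}\quad\text{on }\mathcal K,\qquad\xi_j\in\mathbb R^2,
$$
is $\sum_j|c_j|e^{\lambda|\xi_j|^\beta}$. Let $\|f\|_{\Phi,\lambda}$ be the infimum of the weights of all such representations. This norm dominates the supremum norm on $\mathcal K$ and is countably subadditive. It is submultiplicative because $|\xi+\xi'|^\beta\le|\xi|^\beta+|\xi'|^\beta$.

**Lemma 1.** *There is a constant $C_0\ge1$ with the following property. Put $P=N^{C_0}$. For every chart $\Phi$, phase $y$, vector $\xi\in\mathbb R^2$ and $0<\lambda\le1/P$,*
$$
\|\xi\cdot\Phi\|\le P|\xi|,\qquad
\|y\|_{\Phi,\lambda}\le P\|y\|,\qquad
\|e^{iy}\|_{\Phi,\lambda}\le P(1+\|y\|)^2e^{P\lambda\|y\|^\beta}.
$$

*Proof.* The first bound follows from $|T^\alpha|\le N^3$ on $\Omega$.

Put $\gamma=1/\beta>1$ and $H=\|y\|$. Take a compactly supported mollifier whose derivatives of order $m$ are bounded by $C^{m+1}(m!)^\gamma$ [19]. Rescale it and convolve it with the indicator of a neighborhood of $\Phi(\mathcal K)$. This gives a cutoff $0\le\chi\le1$ that equals one on $\Phi(\mathcal K)$, is supported within distance $1/(2N)$ of that set, and has derivatives of order $m$ bounded by $(CN)^m(m!)^\gamma$.

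By Cauchy's estimates and Leibniz's rule, the real function $\tilde y=\chi\cdot(y\circ\Phi^{-1})$ satisfies
$$
|\partial_k^m\tilde y|\le HA^m(m!)^\gamma,\qquad k=1,2,\quad m\ge0,\quad A=CN .
$$
Its support lies inside a square of side $N^3$. Extend it periodically.

Faà di Bruno's formula writes $\partial_k^me^{i\tilde y}$ as a sum over the partitions of an $m$-element set. A block of size $v$ satisfies $(v!)^\gamma\le v!\,m^{(\gamma-1)(v-1)}$. Over partitions into $j$ blocks, the products of the factorials of the block sizes sum to $\binom{m-1}{j-1}m!/j!\le\binom mjm^{m-j}$. Therefore
$$
|\partial_k^me^{i\tilde y}|\le A^m\sum_j\binom mjH^jm^{\gamma(m-j)}\le\big[A(H+m^\gamma)\big]^m .
$$

Let $c_\xi$, for $\xi\in2\pi N^{-3}\mathbb Z^2$, be the Fourier coefficients of $e^{i\tilde y}$. If $|\xi|\ge2eAH$, integrate by parts $m=\lfloor(|\xi|/2eA)^\beta\rfloor$ times to obtain
$$
|c_\xi|\le\exp\big[1-(|\xi|/2eA)^\beta\big]. \tag{S11}
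$$
For $\lambda\le\frac12(2eA)^{-\beta}$, these frequencies have total weight at most $C(N^3A)^2$. There are at most $C(1+N^3AH)^2$ other frequencies, and each has weight at most $e^{\lambda(2eAH)^\beta}$. This proves the third bound.

The same integration by parts bounds every Fourier coefficient of $\tilde y$ by $H$ times the right side of Eq. (S11). This proves the second bound. ∎

### B. Increasing the bandwidth

Put $Q=P^{30}$ and $\lambda_l=Q^{-(l+1)/10}$ for $l\ge0$. We say that a finite set $\mathcal Z$ of phases has *level $l$* if, for every phase $y$ with $\|y\|\le Q^{l-1}$, there is a function $g=\sum_{z\in\mathcal Z}c_ze^{iz}$ such that
$$
\sum_z|c_z|\le e^{Q^l}
\qquad\text{and}\qquad
\|1-e^{-iy}g\|_{\Phi,\lambda_l}<\tfrac12\quad\text{for every chart }\Phi . \tag{S12}
$$
The set $\{0\}$ has level $0$. Indeed, for $g=1$, Lemma 1 bounds the norm in Eq. (S12) by $e^{P/Q}-1$.

The next lemma is the inductive step. It uses a Neumann series in a weighted algebra, as in the perturbation theory of Fourier bases and of matrices with off-diagonal decay [20,21]. The chart is allowed to change from one step to the next.

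**Lemma 2.** *Let $l\ge0$ and $K=Q^{l+1}$. Let $\mathcal Z$ be a finite set of phases and $\Phi$ a chart. Suppose that for every $|\xi|\le K$ there are a phase $z$ and a set $\mathcal Z'$ of level $l$ with*
$$
\|z-\xi\cdot\Phi\|\le K/Q^2,\qquad z+\mathcal Z'\subset\mathcal Z .
$$
*Then $\mathcal Z$ has level $l+1$. Moreover, for $\|y\|\le K/Q$, the function $g$ in the definition of level $l+1$ can be chosen so that*
$$
\sup_{\mathcal K}|e^{iy}-g|\le\exp(-K^{4/5}/4). \tag{S13}
$$

*Proof.* Write $\lambda=\lambda_l=K^{-1/10}$, so that $\lambda K^\beta=K^{4/5}$.

For $|\xi|\le K$, apply Eq. (S12) for $\mathcal Z'$ to the phase $\xi\cdot\Phi-z$, and multiply by $e^{i\xi\cdot\Phi}$. This gives
$$
e^{i\xi\cdot\Phi}=g_\xi+r_\xi,\qquad\|r_\xi\|_{\Phi,\lambda}<\tfrac12e^{\lambda|\xi|^\beta}. \tag{S14}
$$
Here $g_\xi$ is a combination of the functions $e^{iz'}$, $z'\in\mathcal Z$, whose coefficients have absolute sum at most $e^{K/Q}$.

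Let $\|y\|\le K/Q$. Since $K\ge Q=P^{30}$ and $N$ is large,
$$
P(1+K/Q)^2\exp\big(P^{-26}K^{4/5}\big)<w:=\tfrac12\exp(K^{4/5}/8).
$$
By Lemma 1, both $e^{iy}$ and $e^{-iy}$ have norm less than $w$, for every chart and every weight parameter at most $\lambda$.

Start with a representation of $e^{iy}$ in the chart $\Phi$ of weight less than $w$. Set aside the terms with $|\xi|>K$. In every other term use Eq. (S14), and collect the contributions $g_\xi$. The remainders together have a representation of weight at most $w/2$. Repeat the operation on this representation, and continue indefinitely. The weights decrease geometrically, so we obtain
$$
e^{iy}=g+\sum_{|\xi_j|>K}c_je^{i\xi_j\cdot\Phi},\qquad\sum_j|c_j|e^{\lambda|\xi_j|^\beta}\le2w .
$$
The coefficients of $g$ converge absolutely, and their absolute sum is at most $2we^{K/Q}\le e^K$.

Let $\Phi'$ be any chart. We have $\lambda_{l+1}=P^{-3}\lambda$. For $|\xi|>K$, Lemma 1 gives
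$$
\|e^{i\xi\cdot\Phi}\|_{\Phi',\lambda_{l+1}}
\le P(1+P|\xi|)^2\exp\big(P^{-1}\lambda|\xi|^\beta\big)
\le\exp\big(\tfrac12\lambda|\xi|^\beta\big),
$$
because $P\le|\xi|$ and $\lambda|\xi|^\beta\ge|\xi|^{4/5}$. Consequently
$$
\|e^{iy}-g\|_{\Phi',\lambda_{l+1}}\le2w\exp(-K^{4/5}/2)=\exp(-3K^{4/5}/8).
$$
This implies Eq. (S13). Multiplying by $e^{-iy}$, whose norm is less than $w$, gives Eq. (S12) at level $l+1$. Every condition on the size of $N$ used here is independent of $l$. ∎

## V. Plane waves from rearrangements

A *placement* of a list of numbers is a vector $b$ obtained by assigning the numbers to distinct frames and putting zero elsewhere.

**Lemma 3.** *There are an integer $F$ and a constant $c_1>0$, both independent of $N$, with the following property. For every $K>0$ there is a list of $F$ real numbers, with sum zero and absolute sum at most $NK$, such that for every set $O$ of at most $c_1N$ frames there is a chart $\Phi$ for which each $|\xi|\le K$ admits a placement $b$ outside $O$ with*
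$$
\|B_b-\xi\cdot\Phi\|\le K/(2Q^2).
$$

*Proof.* By scaling we may take $K=1$. Fix an integer $r>120C_0+8$, and let $w_1,\dots,w_r$ solve the Vandermonde system
$$
\sum_{m=1}^rw_m\,m^k=\delta_{k1},\qquad0\le k<r .
$$
Put $W=\lfloor\sqrt N\rfloor$ and $\omega=4/W$. The list consists of two copies of the numbers $\pm T\omega^kw_m$, for $1\le k,m\le r$. It has $F=4r^2$ entries and sum zero. Its absolute sum is $O(\sqrt N)$.

*Stencils.* A *center* is a frame $j$ with $j/T$ within $\delta$ of $1$ or of $3$. For a center $j$ and an integer step $1\le d\le W$, define
$$
v_{j,d}=T\sum_{m=1}^rw_m\,e_{j+md}.
$$
For $t$ within $1/2$ of $1$ or of $3$, we have $\|\ell^{(r)}(t)\|\le CN^3$. Taylor's formula gives
$$
\big\|B_{v_{j,d}}-d\,\ell'(j/T)\big\|\le CN^{4-r/2}. \tag{S15}
$$

*Choice of chart.* Call a step $d$ *blocked* at $j$ if one of the frames $j+md$ lies in $O$. There are at most $rW|O|$ blocked pairs $(j,d)$. There are at least $\delta T\ge\delta N/5$ centers near each of $T$ and $3T$. Take $c_1=\delta/(50r)$. By averaging, we can choose a center $j_1$ near $T$ and a center $j_2$ near $3T$, each with at most $W/10$ blocked steps. Let $\Phi$ be the chart with $t_i=j_i/T$.

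*Digits.* For $|\xi_i|\le1$ there are nonzero integers $n_{i,1},\dots,n_{i,r}$ such that
$$
|n_{i,k}|\le W/4+1,\qquad\Big|\xi_i-\sum_{k=1}^rn_{i,k}\,\omega^k\Big|\le\omega^r .
$$
To find them, choose a nonzero integer within distance one of $\xi_i/\omega$, and repeat with the remainder.

*Placement.* For each $(i,k)$ in turn, choose steps $d,d'$ that are not blocked at $j_i$ and satisfy $d-d'=n_{i,k}$. We also require the $2r$ frames of the two stencils to be distinct from one another and from all frames used earlier.

Such steps exist. At least $W/2$ pairs have the required difference, and blocking excludes at most $W/5$ of them. Each frame used earlier excludes at most $2r$ pairs. Since $n_{i,k}\ne0$, each of the $r^2$ equations $md=m'd'$ excludes at most one pair.

Let $b$ be the sum over $(i,k)$ of the vectors $\omega^k(v_{j_i,d}-v_{j_i,d'})$. It is a placement of the list outside $O$. By Eq. (S15) and the choice of $r$,
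$$
\|B_b-\xi\cdot\Phi\|\le CN^{4-r/2}+CN^3\omega^r\le1/(2Q^2).\qquad∎
$$

## VI. Upper bounds on the resolution

### A. Nesting the constructions

Reserve the five frames $0,\ T-1,\ T,\ T+1,\ 2T$. Let
$$
L_*=\lfloor(c_1N-5)/F\rfloor,\qquad1\le L\le L_*,\qquad K=Q^L .
$$
For $l=1,\dots,L$, take the list of Lemma 3 at scale $Q^l$.

Fix $s\in[1,2]$. For a set $O$ containing the reserved frames, let $\mathcal Z_l(O)$ consist of the phases $sB_b$, where $b$ runs over the placements outside $O$ of the first $l$ lists together. We claim that $\mathcal Z_l(O)$ has level $l$ whenever $|O|\le5+(L-l)F$.

For $l=0$ the set is $\{0\}$. Suppose the claim holds for $l<L$, and let $|O|\le5+(L-l-1)F$. Lemma 3 supplies a chart $\Phi$. Given $|\xi|\le Q^{l+1}$, apply that lemma to $\xi/s$. We obtain a placement $b$ of list $l+1$ with
$$
\|sB_b-\xi\cdot\Phi\|\le Q^{l-1}.
$$
Let $O'$ be $O$ together with the frames of this placement. Then $sB_b+\mathcal Z_l(O')\subset\mathcal Z_{l+1}(O)$, and $\mathcal Z_l(O')$ has level $l$. Lemma 2 completes the induction.

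To each placement $b$ of all $L$ lists outside the reserved frames, add the vector
$$
i\kappa\,(e_{T-1}-2e_T+e_{T+1}),\qquad\kappa=\Big(\tfrac16\sum_jb_j^2\Big)^{1/2}.
$$
The number $\kappa$ is the same for all placements. The addition leaves $B_b$ unchanged, because $\ell(2-t)=-\ell(t)$ for $0<t<2$.

Call the resulting set of vectors $\mathcal B$. It does not depend on $s$. Its members are rearrangements of one another, vanish at frames $0$ and $2T$, and satisfy
$$
\sum_jb_j=\sum_jb_j^2=0,\qquad\sum_j|b_j|\le6NK . \tag{S16}
$$
By Eq. (S13), for every $s\in[1,2]$ and every phase with $\|y\|\le K/Q$ there are coefficients $c_b$ such that
$$
\sup_{\mathcal K}\Big|e^{iy}-\sum_{b\in\mathcal B}c_b\,e^{isB_b}\Big|\le\exp(-K^{4/5}/4),
\qquad\sum_b|c_b|\le e^K . \tag{S17}
$$

### B. Removing the errors

For an admissible $G$, put $S_G(s)=\sum_jS_js^j$, with $S_j$ from Eq. (S3). This function is the same for every $b\in\mathcal B$, and $S_G(0)=1$.

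Write $\varepsilon[b]$ as the sum of its three independent parts. The rotation-invariant part has zero moments of every positive order. So does the Gaussian part: its moment generating function is determined by its second moment, which is proportional to $\sum b_j^2=0$. Only the bounded part remains, and Eq. (S16) gives
$$
|\langle\varepsilon[b]^j\mid G\rangle|\le(6\sigma NK)^j .
$$
For $\varepsilon[a]$ the rotation-invariant part again drops out, leaving $|\langle\varepsilon[a]^j\mid G\rangle|\le C^j\sqrt{j!}$. Since $\sum_jv_j^{3/2}\le(\sum_jv_j)^{3/2}$ for $v_j\ge0$, we find
$$
|S_G(s)|\le\sum_j\frac{(CNK|s|)^j}{(j!)^{3/2}}\le\exp\big[C(NK|s|)^{2/3}\big]. \tag{S18}
$$
Equation (S3) now sums absolutely, for every $s\in\mathbb C$, to
$$
\sum_{k\ge0}\frac{s^k}{(k!)^2}\,\langle U_b^k\rangle=\big\langle e^{sB_b(\theta)}\,S_G(s)\big\rangle . \tag{S19}
$$
The argument below works because the exponent $2/3$ in Eq. (S18) is smaller than the exponent $4/5$ in Eq. (S17).

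**Lemma 4.** *Suppose that two admissible models, with populations $p,p'$ and expectations $\langle\cdot\rangle,\langle\cdot\rangle'$, satisfy*
$$
\sum_{b\in\mathcal B}\sum_{k\ge0}\frac{2^k}{(k!)^2}\,\big|\langle U_b^k\rangle-\langle U_b^k\rangle'\big|\le e^{-2K}. \tag{S20}
$$
*Then $d_W(p,p')\le CQ/K$.*

*Proof.* Fix a phase with $\|y\|\le K/Q$, and define the entire function
$$
\Psi(s)=\big\langle e^{iy(\theta)}S_G(is)\big\rangle-\big\langle e^{iy(\theta)}S_G(is)\big\rangle' .
$$
By Eq. (S18), $|S_G(is)|\le e^\Gamma$ and $|\Psi(s)|\le2e^\Gamma$ for $|s|\le3$, where $\Gamma=C(NK)^{2/3}$. For each $s\in[1,2]$, Eqs. (S17), (S19) and (S20) give
$$
|\Psi(s)|\le2\exp(\Gamma-K^{4/5}/4)+e^{-K}\le3\exp(\Gamma-K^{4/5}/4).
$$

We apply the two-constants theorem [22] in the following form. If a holomorphic function is bounded by $A$ on $|s|\le3$ and by $A\eta\le A$ on $[1,2]$, then its value at $0$ is bounded by $A\eta^{c_2}$. Here $c_2>0$ is the harmonic measure of the slit, seen from $0$.

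Since $K\ge Q\ge N^{30}$, we have $\Gamma\le CK^{0.69}$. Therefore
$$
|\langle e^{iy}\rangle-\langle e^{iy}\rangle'|=|\Psi(0)|\le\exp(-cK^{4/5}).
$$
Take $y=\xi_1\alpha+\xi_2D$ with $|\xi|\le cK/Q$. Equation (S5) gives
$$
d_W(p,p')\le CQ/K+CK^2\exp(-cK^{4/5})\le CQ/K.\qquad∎
$$

Two models with the same law of displacements satisfy Eq. (S20). Taking $L=L_*$ yields
$$
\rho_N\le CQ^{1-L_*}\le N^{-cN}\le(N!)^{-c},
$$
which completes the proof of Eq. (6).

### C. Finitely many trajectories

Assume that the errors are sub-Gaussian. By Eq. (S16), the $L^{4k}$ norms of $Z[a]$ and $Z[b]$ are at most $CN\sqrt k$ and $CN^2K\sqrt k$, respectively. Hence
$$
\langle|U_b|^{2k}\rangle^{1/2}\le k!\,(CN^3K)^k .
$$
Measure the discrepancy between the empirical and the true moments by the left side of Eq. (S20). Since $\mathcal B$ has at most $N!$ elements, the expected discrepancy is at most
$$
N!\,e^{CN^3K}M^{-1/2}.
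$$

Choose the largest $L\in\{1,\dots,L_*\}$ with $Q^L\le c_3N^{-3}\ln M$. If $c_3$ is small enough, Markov's inequality shows that the discrepancy is less than $e^{-2K}/2$ with probability at least $1-M^{-1/4}$.

Let $\hat p$ be the population of an admissible model whose discrepancy from the empirical moments is less than $e^{-2K}/2$, and choose it arbitrarily if there is none. A measurable choice is obtained by searching a countable family of models that is dense for the discrepancy. The triangle inequality and Lemma 4 give
$$
\langle d_W(\hat p,p)\rangle\le CQ/K+CM^{-1/4}.
$$
If $L=L_*$, the first term is at most $(N!)^{-c}$. If $L<L_*$, it is at most $CQ^2N^3/\ln M$. If no $L$ is available, then $\ln M<QN^3/c_3$, and the upper bound in Eq. (7) holds for every estimator supported on $\mathcal K$. Since $Q$ is a fixed power of $N$, this completes the proof of Theorem 2. ∎
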